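# Limits of Optimal Branching: Exponential Lower Bounds for Semidefinite Robustness Certification with Conflict Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

In this paper, we ask how much the best possible branching scheme can do for the linear programming (LP) and semidefinite programming (SDP) relaxations used to certify ReLU networks. We consider a verifier that may split on any hyperplane with polynomially bounded integer coefficients in the inputs, activations, and phase indicators. It may add multi-neuron cuts, solve the Lasserre hierarchy at a polynomially high level on every part, and reuse every conflict that it learns. We construct one-hidden-layer networks with $\nu$ neurons whose output is at most $-1$, and for which the unbranched LP gives the bound $0$. Any improvement on this bound requires $2^{\nu^{\Omega(1)}}$ steps, whatever choices the verifier makes. The result uses no complexity assumption. It follows from an exponential lower bound for dag-like resolution over linear inequalities, strengthened by all low-degree sum-of-squares reasoning.

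## 1. Introduction

Small changes to the input of a neural network can change its decision (Szegedy et al., 2014). A network in a safety-critical system should therefore come with a proof that every input in a given uncertainty set has a safe output. Deciding this property is NP-hard (Katz et al., 2017), so practical methods bound the worst-case output by a convex relaxation. The usual choices are LPs (Ehlers, 2017; Wong and Kolter, 2018), multi-neuron LPs (Singh et al., 2019), SDPs (Raghunathan et al., 2018), and higher levels of the Lasserre hierarchy (Chen et al., 2020). Relaxations can be loose (Salman et al., 2019; Mao et al., 2026), and the standard remedy is to branch.

Anderson, Ma, Li, and Sojoudi (2025) asked which branching is optimal. They derived splits that minimize worst-case error bounds for the LP and the SDP, and proved that choosing the best set of neurons to split is NP-hard. This leaves open whether the difficulty lies only in *finding* good splits. Suppose that an oracle supplies the best hyperplanes and cuts, and that the verifier never has to repeat an argument. Does branching then make the SDP tight at a reasonable cost? We prove that it does not.

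### 1.1 Branch-and-Bound Certification

Branch-and-bound verifiers rely on carefully designed splitting rules (Bunel et al., 2020; De Palma et al., 2021). Many also *learn*: once a combination of constraints has been ruled out, it is recorded and reused elsewhere in the search (Ehlers, 2017; Zhou et al., 2024; Elsaleh et al., 2026). With learning, a certificate is a directed acyclic graph (dag), and lower bounds for trees no longer apply.

The closest earlier results come from proof complexity.

- LP-based trees with general splits form the Stabbing Planes system (Beame et al., 2018). Lower bounds are due to Fleming et al. (2021) for small coefficients and to Gläser and Pfetsch (2023) for arbitrary ones.
- For dags in which each derived fact is a single inequality, Pudlák (1997) treated cutting planes. Sheshadri (2026) treated Lovász–Schrijver proofs with squares, which use semidefinite reasoning of degree two. Both allow arbitrary coefficients.
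- A learned conflict is a disjunction of inequalities. With LP reasoning, this is the system R(CP) of Krajíček (1998), whose lower bound requires both small coefficients and few inequalities per disjunction. A superpolynomial bound without the width restriction was listed as open in December 2026, even for unary coefficients (arXiv:2612.38111, Section 6).

We know of no earlier unconditional superpolynomial bound for general splits, learning, and semidefinite bounding used together.

### 1.2 Contributions

1. We prove an exponential lower bound for branch-and-bound with general splits, unrestricted learning, and Lasserre relaxations of level up to $\nu^{\Omega(1)}$ (Theorem 3). Only the coefficients of the splitting hyperplanes are bounded. Thresholds, cuts, and dual multipliers are arbitrary real numbers.
2. We prove the corresponding statement for CNF formulas (Theorem 4). Its LP special case settles the question above on R(CP) with unary coefficients (Corollary 6).
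3. We show that, at a random vertex of the cube, the nearly tight valid inequalities of any set have small metric entropy (Lemma 9). This lets us summarize a polytope with exponentially many facets by a few linear forms.
4. We turn such a summary into an exactly feasible solution of the Lasserre relaxation (Lemmas 11 and 13). Exact feasibility is why no bound on the multipliers is needed.

### 1.3 Outline

Section 2 defines the certificates and states the main theorem. Section 3 constructs the network and embeds a hard two-party problem in it. Section 4 shows that every part of a short certificate has a short summary. Section 5 uses the summaries to solve the two-party problem, which gives a contradiction. Section 6 concludes.

### 1.4 Notations

We write $[k]=\{1,\dots,k\}$, and $\log$ has base two. The functions $\operatorname{ReLU}$ and $\tanh$ act element-wise. An entry of a vector *exceeds* $\eta$ if its absolute value is greater than $\eta$. Instances are assumed to be larger than a suitable absolute constant.

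## 2. Problem Statement

### 2.1 Description of the Network and Uncertainty

We consider networks $\hat z=Wx+b$, $z=\operatorname{ReLU}(\hat z)\in\mathbb R^{\nu}$, on the input uncertainty set $\mathcal X=[0,1]^{n_x}$, which is an $\ell_\infty$-ball. The goal is to certify that
$$\phi^*=\max_{x\in\mathcal X}c^\top z<0 .$$

We give the verifier the variables $v=(x,z,\delta)$, where $\delta$ holds the phase indicators of a mixed-integer formulation. They range over $\mathcal V=\mathcal X\times\mathbb R^\nu\times\{0,1\}^\nu$. Neuron $i$ is *exact* at $v$ if $z_i=\operatorname{ReLU}(\hat z_i)=\delta_i\hat z_i$.

### 2.2 Relaxation of the Network Constraints

Fix positive integers $d$ and $L$. A *test* is an inequality $\theta^\top v\ge\beta$ or $\theta^\top v>\beta$, where $\beta$ is real and $\theta$ is an integer vector with $\|\theta\|_\infty\le\nu^L$. A *part* is a finite set of tests.

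A *local cut* for a part $P$ is an affine function $f$, with arbitrary real coefficients, that is justified by at most $d$ neurons and at most $d$ tests of $P$. This means that $f(v)\ge0$ at every $v\in\mathcal V$ where those neurons are exact and those tests hold.

**Definition 1 (Pruned part).** The *constraints* of $P$ are its local cuts, the objective $c^\top z$, and the polynomials
$$\pm z_i(z_i-\hat z_i),\qquad \pm(z_i-\delta_i\hat z_i),\qquad \pm(\delta_i^2-\delta_i).$$
A *relaxed solution* is a linear functional $\tilde{\mathbb E}$ on polynomials of degree at most $4d$ such that $\tilde{\mathbb E}[1]=1$, the point $\tilde{\mathbb E}[v]$ satisfies the tests of $P$, and
$$\tilde{\mathbb E}[g_1\cdots g_k\,q^2]\ge0 \tag{1}$$
for all constraints $g_1,\dots,g_k$ with $0\le k\le d$ and all polynomials $q$ of degree at most $d$. The part is *pruned* if it has no relaxed solution.

This is the Lasserre relaxation, strengthened by local cuts and products of constraints. At $d=2$ it contains the triangle LP and the SDP of Raghunathan et al. (2018), with any preactivation and input bounds that occur among the tests. It also contains all $d$-neuron convex hulls.

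### 2.3 Branching with Learning

**Definition 2 (Certificate).** A *$(d,L)$-certificate of size $S$* is a sequence of parts $P_1,\dots,P_S$ in which $P_S$ has no tests and every part $P$ is either pruned or obtained by branching. Branching means that there are earlier parts $P',P''$ and tests $j',j''$ such that
$$P'\subseteq P\cup\{j'\},\qquad P''\subseteq P\cup\{j''\},$$
and every $v\in\mathcal V$ satisfies $j'$ or $j''$.

By induction, no part contains a point at which all neurons are exact and $c^\top z\ge0$. A certificate therefore proves $\phi^*<0$. Each part is a learned conflict, and it may be reused wherever its tests reappear.

Neuron splits, input bisections, and general integer disjunctions on $\delta$ are all branching steps. To tighten a preactivation bound, one branches on the new bound and prunes the side that violates it. Both schemes of Anderson et al. (2025) are thus covered, with $O(\nu)$ steps per relaxation solved.

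**Theorem 3 (No branching scheme is efficient).** *There are a constant $\kappa>0$ and an explicit infinite family of networks, with $W_{ij}\in\{-1,0,1,2\}$, $c_i\in\{-1,1\}$, and integer biases of size $O(\log\nu)$, such that:*

1. *$\phi^*\le-1$, and the unbranched triangle LP proves $\phi^*\le0$;*
2. *for all $L\ge1$ and $d\le\nu^\kappa$, every $(d,L)$-certificate has size at least $\nu^{-L}\,2^{\nu^{\kappa/L^2}}$.*

## 3. A Hard Network

### 3.1 The Underlying Formula

Fix a family of connected expander graphs of constant degree $\Delta$, and let $G$ be a member with $n_G$ edges. Put $\mu=n_G^{C_0}$, where $C_0$ is the constant of Fact 7 below. Writing $\lceil\cdot\rceil_2$ for rounding up to a power of two, define
$$n=2n_G+1,\qquad r=\lceil\mu^\Delta\rceil_2,\qquad \Gamma=2r^2n^4,\qquad n'=n(\Gamma+1),$$
$$N=1+\lceil n'+8n(n')^4r^6\rceil_2,\qquad T=r(N-1),\qquad D=N\log T,\qquad m=\lceil(NT)^{100}\rceil_2 .$$
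All of these are polynomial in $n$. The numbers $n,n',N$ are odd, and $m\ge D^{100}$.

Each *vertex* $a\in[N]$ has a *selector* with values in $[m]$, a row of $m$ *registers* with values in $[T]$, and a *table* $C_a\colon[T]\to[N]\setminus\{a\}$. All values are encoded in binary, and $u\in\{0,1\}^{n_x}$ is the vector of all bits. The *pointer* $s_a$ is the value of the selected register, and $a$ *names* the vertex $C_a(s_a)$. A *mismatch* is a pair $(a,a')$ such that $a$ names $a'$ but $a'$ does not name $a$.

A mismatch is witnessed by the values of two selectors, two registers, and two table entries. The CNF formula $F$ has one clause forbidding each witness. It has at most $m^2N^3T^2$ clauses, each of width $O(\log m)$. It is unsatisfiable because an odd set has no perfect matching. The selectors are a form of relativization (Dantchev and Riis, 2003; Atserias et al., 2015).

Let $\nu$ be $2n_x$ plus the number of clauses. Then $m\le\nu\le m^3$.

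A *$(d,L)$-refutation* of $F$ is defined as in Definitions 1 and 2, with the following changes:

- The domain $\mathcal V$ is replaced by $\{0,1\}^{n_x}$.
- Tests are integer inequalities $\theta^\top u\ge\beta$ with $\|\theta\|_\infty\le m^{4L}$.
- Local cuts are justified by at most $d$ clauses and at most $d$ tests.
- The only other constraints are $\pm(u_i^2-u_i)$.

**Theorem 4 (Lower bound for refutations).** *There is a constant $\kappa>0$ such that, for all $L\ge1$ and $d\le\nu^\kappa$, every $(d,L)$-refutation of $F$ has size at least $\nu^{-L}\,2^{\nu^{\kappa/L^2}}$.*

### 3.2 From Certificates to Refutations

We use a variant of the usual encoding of clauses by ReLUs (Katz et al., 2017). Each variable has two neurons and each clause has one, with
$$c^\top z=\sum_{i=1}^{n_x}\big(\operatorname{ReLU}(2x_i-1)-\operatorname{ReLU}(x_i)\big)-\sum_{Z\in F}\operatorname{ReLU}\big(1-Z(x)\big).$$
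Here $Z(x)$ is the sum of the literals of the clause $Z$, each literal being $x_i$ or $1-x_i$.

**Proposition 5 (Reduction).** *Theorem 4 implies Theorem 3.*

*Proof.* Let $u$ be a Boolean point nearest to $x\in\mathcal X$. The first sum equals $-\|x-u\|_1$. The point $u$ falsifies some clause $Z$, and then $Z(x)\le\|x-u\|_1$. Hence $c^\top z\le-1$. The triangle LP bounds $\operatorname{ReLU}(2x_i-1)$ above by $x_i$, and so proves $\phi^*\le0$.

Define a linear map $u\mapsto v(u)$ as follows. Set $x=u$. Give both neurons of variable $i$ the activation and phase $u_i$, and give every clause neuron the activation and phase $0$. For Boolean $u$, we have $v(u)\in\mathcal V$, the variable neurons are exact, and the neuron of every satisfied clause is exact.

Substitute $v(u)$ into the tests of a certificate, and round the thresholds to obtain non-strict integer tests that are equivalent on Boolean points. The coefficients are at most $5\nu^L\le m^{4L}$, and branching steps remain valid. Local cuts become local cuts, the objective becomes $0$, and every quadratic constraint becomes a constant multiple of some $u_i^2-u_i$. A relaxed solution of a substituted part therefore gives one of the original part. Pruned parts thus remain pruned, and we obtain a refutation of the same size. ∎

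**Corollary 6 (Resolution over cutting planes).** *Dag-like R(CP) refutations of $F$ with polynomially bounded coefficients have $2^{\nu^{\Omega(1)}}$ lines. With coefficients written in unary, they have superpolynomial size.*

*Proof.* Take $d=3$. Represent a disjunction of inequalities by the part consisting of their integer negations. Axioms become pruned parts, since $-1$ is a local cut for them. Weakening is a degenerate branching step.

Every other rule replaces at most two inequalities $A_1,A_2$, one from each premise, by a consequence $A_3$, which may be the false statement. The part $\{A_1,A_2,\neg A_3\}$ is pruned, and branching on $A_2$ and on $A_1$ derives the conclusion. Each line thus costs at most three parts, and Theorem 4 gives the first claim. A unary refutation of polynomial size would have polynomially bounded coefficients, which gives the second. ∎

The rest of the paper proves Theorem 4.

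### 3.3 Two Known Lower Bounds

The Tseitin formula on $G$ has one bit per edge. It requires the bits at one distinguished node to have odd sum, and the bits at every other node to have even sum. In its two-party version, for each edge Alice holds an index in $[\mu]$ and Bob holds a string in $\{0,1\}^\mu$. The bit of the edge is the indexed entry of the string. The players must find a node whose condition fails.

A *rectangle-dag* is a dag of out-degree at most two whose nodes are labeled by products of a set of Alice's inputs and a set of Bob's inputs. The root contains all inputs, each inner node is covered by its children, and all inputs of a leaf share a correct answer.

**Fact 7 (Garg et al., 2020; Ben-Sasson and Wigderson, 2001).** *For a sufficiently large constant $C_0$, every rectangle-dag for the two-party Tseitin problem has size $2^{\Omega(n_G)}$.*

Garg et al. prove the bound $n_G^{\Omega(w)}$ for finding a falsified clause, where $w$ is the resolution width. Ben-Sasson and Wigderson prove $w=\Omega(n_G)$. A failing node yields a falsified clause after $O(\log\mu)$ further bits of communication.

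**Fact 8 (Grigoriev, 2001, in dual form).** *There is a constant $c_1>0$ with the following property. Let $\mathcal A$ be a large set of odd size, with one variable $X_{aa'}$ per unordered pair. There is a linear functional on polynomials of degree at most $c_1|\mathcal A|$ that maps $1$ to $1$, is nonnegative on squares, and vanishes on multiples of*
$$X_{aa'}^2-X_{aa'},\qquad X_{aa'}X_{aa''}\quad(a'\ne a''),\qquad 1-\sum_{a'\ne a}X_{aa'} . \tag{2}$$

### 3.4 Random Embedding

We first turn Tseitin bits into a matching problem, in the manner of Buss et al. (2001). Create $n$ *active* points: one for each incident edge–node pair of $G$, and an extra one at the distinguished node. If an edge has bit $0$, its two points name each other. The remaining points at each node are paired in a fixed order. If one is left over, it names a fixed other active point. What a point names depends only on the $\Delta$ bits at its node, and a mismatch identifies a failing node.

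Give each active point $\Gamma$ *helpers*, paired among themselves. Add $N-n'$ *inert* points, also paired among themselves. Each point $a$ has $T$ *slots* $(a',i)$, where $a'\ne a$ is a point and $i\in[r]$. A table on the slots is *balanced* if it names every other point exactly $r$ times.

- A helper or inert point has the table $(a',i)\mapsto a'$. Its pointer is the slot $(\text{partner},1)$.
- At an active point, fix an injection of $[\mu]^\Delta$ into the slots. Alice's indices determine the pointer. On these $\mu^\Delta\le r$ slots, Bob's strings determine the table by the naming rule above. Bob completes it to a balanced table.

A random *embedding* $\omega$ consists of the following independent, uniform choices:

- a bijection from the points to $[N]$;
- for each point, a bijection from its slots to $[T]$;
- the values of all selectors;
- the bits of all unselected registers, which we call the *noise*.

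Given $\omega$, the two inputs determine an assignment $u$. Bob knows all of $u$ except the active pointers.

Given balanced tables, a *link* is a pair of pointer values with which two vertices name each other. Every pair of vertices has $r^2$ links. A *state* is a set of vertex-disjoint links, viewed as a partial assignment of pointers. Let $\rho$ be the state formed by the inert vertices.

Fix Bob's input. By symmetry, conditional on the tables, the selectors, and the noise, $\rho$ is uniform among the states that miss exactly $n'$ vertices.

## 4. Summarizing a Part

Suppose that $F$ has a $(d,L)$-refutation of size $S$ with $d\le n^{1/5}$. After unused parts are discarded, every part has at most $S$ tests, because a branching step adds at most one. Define
$$\tau=40L+1,\qquad B=10\lceil\log(Sm^{7L})\rceil,\qquad K=B^{2\tau+3},$$
and assume for contradiction that
$$K^{\tau}\le n^{1/5}. \tag{3}$$

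A *form* is an integer linear function of the $mD$ register bits with coefficients at most $m^{4L}$ in absolute value. Its values lie in $[-m^{6L},m^{6L}]$.

### 4.1 Nearly Tight Inequalities at a Random Point

Kane (2014) and O'Donnell, Servedio, and Tan (2019) bound the probability that a random vertex of the cube is near the boundary of a polytope. We need an exponentially small probability, and we obtain it by asking for many different nearly tight directions at once.

**Lemma 9 (Few nearly tight directions).** *Let $M\ge2$ and $k\ge1$. Let $Q\subseteq\{-1,1\}^M$, and let $\mathcal G\subseteq\mathbb R^M$ be finite. Call $\xi\in Q$ crowded if there are $2^k$ vectors $g\in\mathcal G$ such that:*

1. *$g^\top(\xi-\xi')\le1$ for all $\xi'\in Q$;*
2. *any two of them satisfy $\|\tanh g-\tanh g'\|_2^2\ge64k\sqrt{2M\ln(2^k|\mathcal G|)}$.*

*A uniformly random point of the cube is crowded with probability at most $2^{6-k}$.*

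*Proof.* We may assume $|\mathcal G|\ge2^k$. Put $\lambda=(2M\ln(2^k|\mathcal G|))^{-1/2}$, so that $\lambda\le1/2$ and $\lambda^2M\le1$. Call $\xi$ *typical* if $|\xi^\top\tanh g|\le1/\lambda$ for all $g\in\mathcal G$. By Hoeffding's inequality, $\xi$ is atypical with probability at most $2^{1-k}$.

Let $J\subseteq[M]$ contain each coordinate independently with probability $\lambda$. Let $p(\xi,J)$ be the density of $Q$ in the subcube of points that agree with $\xi$ outside $J$. Averaging over each subcube gives
$$\mathbb E_{\xi,J}\big[\mathbb I(\xi\in Q)/p(\xi,J)\big]\le1, \tag{4}$$
where the ratio is $0$ for $\xi\notin Q$.

Fix a typical crowded point $\xi$ and its $2^k$ vectors, and write $y_i^g=\xi_i\tanh g_i$. By condition 1, $\mathbb I(\xi'\in Q)\le\exp(1+g^\top(\xi'-\xi))$. Averaging over the subcube yields
$$\frac1{p(\xi,J)}\ge e^{-1}Y_g,\qquad\text{where}\quad Y_g=\prod_{i\in J}\frac{e^{g_i\xi_i}}{\cosh g_i}=\prod_{i\in J}(1+y_i^g).$$
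Since $\ln(1+s)\ge s-s^2$ for $|s|\le1/2$,
$$\mathbb E_JY_g=\prod_i(1+\lambda y_i^g)\ge e^{-2}.$$

For $s,s'\in[0,2]$ we have $\sqrt{ss'}\le(s+s')/2-(s-s')^2/16$. Typicality and condition 2 therefore give, for $g\ne g'$,
$$\mathbb E_J\sqrt{Y_gY_{g'}}\le\exp\Big(\frac\lambda2\sum_i(y_i^g+y_i^{g'})-\frac\lambda{16}\|y^g-y^{g'}\|_2^2\Big)\le e^{1-4k}.$$
Finally, $\max_gY_g\ge\sum_gY_g-\sum_{\{g,g'\}}\sqrt{Y_gY_{g'}}$. Hence
$$\mathbb E_J\frac1{p(\xi,J)}\ge e^{-1}\Big(2^ke^{-2}-\tfrac12\,4^ke^{1-4k}\Big)\ge e^{-3}2^{k-1}.$$
By (4), typical crowded points have probability at most $2e^32^{-k}$. The lemma follows because $2+2e^3<64$. ∎

### 4.2 Constraints on Few Pointers

A *term* is a partial assignment of pointers. It is *live* at a state if some state contains both of them. To *probe* a vertex is to read its pointer, and then the pointer of the vertex that it names. A probe returns a link or a mismatch.

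The next lemma is a version with parallel links of the switching lemma for matchings (Beame et al., 1992).

**Lemma 10 (Switching).** *Fix balanced tables, an integer $1\le h\le n$, and a list of terms on at most $h$ vertices each. Let $\rho$ be uniform among the states that miss exactly $n'$ vertices. With probability at least $1-2^{-h}$, there is an adaptive procedure that makes at most $2h$ probes on every pointer assignment extending $\rho$, and ends in one of three ways:*

1. *it finds a mismatch;*
2. *it finds links $\pi$ such that $\rho\cup\pi$ contains a listed term;*
3. *it finds links $\pi$ such that no listed term is live at $\rho\cup\pi$.*

*Proof.* See Appendix A. ∎

### 4.3 Moving Pointers Without Changing Forms

To *switch* a helper is to move its pointer from the slot $(\text{partner},1)$ to the slot $(\text{partner},2)$. This does not change whom it names. A slot of an active vertex is *relevant* if its table entry is active.

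Given a list $\mathcal L$ of forms, call an active vertex *flexible* if, for any two relevant slots, the change in $\mathcal L$ caused by moving its pointer from the first to the second can be cancelled exactly by switching some of its helpers. Otherwise, call it *stiff*.

**Lemma 11 (Compensation).** *Fix Bob's input, the selectors, and a list $\mathcal L$ of at most $K$ forms. The probability that $K$ or more active vertices are stiff is at most $2^{-K}$.*

*Proof.* An active point and its helpers form a *group*. Condition on the set of vertices assigned to each group. The remaining choices that determine stiffness are independent across groups.

Fix a group and an ordered pair of distinct relevant slots. Associate this pair with the active vertex, and associate the slots $(\text{partner},1),(\text{partner},2)$ with each helper. Under the slot bijections, the $\Gamma+1$ vertices receive independent uniform ordered pairs of distinct elements of $[T]$. The identity of the active vertex is uniform and independent of these pairs.

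Condition on the unordered pairs. Their orientations are $\Gamma+1$ uniform bits. Let $\Sigma$ be the group's contribution to $\mathcal L$ when each pointer takes its first value. This vector has at most $2^{BK}\le2^n$ possible values.

Call a vertex *locked* if its orientation is the same in all outcomes with the observed value of $\Sigma$. A value with $j$ locked vertices has probability at most $2^{-j}$. The expected number of locked vertices is therefore at most the entropy of $\Sigma$, which is at most $n$. Thus the active vertex is locked with probability at most $n/\Gamma$.

If it is not locked, another orientation has the same $\Sigma$ and differs at the active vertex. Switching the helpers at which the two orientations differ cancels the move.

There are at most $(rn)^2$ pairs of relevant slots, so a vertex is stiff with probability at most $r^2n^3/\Gamma=1/(2n)$. By independence, the probability in the lemma is at most $\binom nK(2n)^{-K}\le2^{-K}$. ∎

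### 4.4 The Summary

**Proposition 12 (Summary of a part).** *Fix Bob's input. With probability at least $1/2$ over $\omega$, the following holds for every part $P$ of the refutation and every input of Alice. After at most $\sqrt n$ bits of communication, Bob announces a mismatch, a violated test of $P$, or that he has a summary of $P$.*

*A summary consists of:*

- *a set $\pi$ of at most $K$ links of the input;*
- *a list $\mathcal L$ of at most $K$ forms, for which fewer than $K$ active vertices are stiff;*
- *for each test $j\in P$, a set $H_j$ of at most $K$ vertices.*

*It has the following property.*

$(\star)$ *Change the pointers in any way that preserves the values of $\mathcal L$. If the resulting pointers on $H_j$ form a term that is live at $\rho\cup\pi$, then test $j$ holds.*

*Proof.* The protocol has stages $t=0,\dots,\tau$, which shrink the coefficients of the undecided tests. Put
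$$h_t=B^{2t+1},\quad k_t=B^{2t+2},\quad \eta_t=m^{4L-t/10},\quad \Lambda_t=D\eta_t,\quad R_t=m^{4/5}K^t .$$
Then $\Lambda_\tau<1/2$, and $R_\tau\le m/2$ by (3).

**Step 1: Residuals.** Let $y$ be the vector of register bits. Write test $j$ as $f_j=\beta_j+\theta_j^\top y\ge0$, where the integer $\beta_j$ collects the threshold, the selectors, and the tables.

A *history* for stage $t$ consists of lists $\mathcal L_0,\dots,\mathcal L_{t-1}$ of tests of $P$ with $|\mathcal L_i|<k_i$, together with a recorded value of $\theta_l^\top y$ for each listed test $l$. Each list position has at most $2^{B/10}$ possibilities, and there are at most $2B^{2t}$ positions. Hence there are at most $2^{3h_t/10}$ pairs of a part and a history.

A history determines *residuals* as follows. Set $w_j^0=\theta_j$. Obtain $w_j^{i+1}$ from $w_j^i$ by subtracting a real linear combination of $\{w_l^i:l\in\mathcal L_i\}$ that minimizes the number of entries exceeding $\eta_{i+1}$. Ties are broken by a fixed rule. By induction, $\theta_j-w_j^t$ is a combination of listed forms, so $(\theta_j-w_j^t)^\top y$ is a fixed linear function of the recorded values.

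Call $j$ *tame* at stage $t$ if at most $R_t$ entries of $w_j^t$ exceed $\eta_t$. All tests are tame at stage $0$. For a tame test, let $H_j^t$ be the set of vertices whose selected register contains such an entry.

For an assignment $\alpha$ to the pointers of $H_j^t$, let $e_j(\alpha)$ be the sum of $\beta_j$, the value of $(\theta_j-w_j^t)^\top y$ computed from the record, and the contributions of the noise and of $\alpha$ to $(w_j^t)^\top y$. This omits at most $D$ bits, and their residual coefficients are at most $\eta_t$. So whenever the recorded values are correct and the pointers extend $\alpha$,
$$|f_j-e_j(\alpha)|\le\Lambda_t. \tag{5}$$

**Step 2: Stage $t$ of the protocol.** Call a term $\alpha$ on $H_j^t$, with $j$ tame, *bad* if $e_j(\alpha)<-\Lambda_t$. Bob runs the procedure of Lemma 10 on the bad terms with $h=h_t$, asking Alice for pointers as needed.

If he finds a mismatch, he stops. If he finds a bad term in the input, its test is violated by (5), and he stops. Otherwise he has links $\pi_t$ such that no bad term is live at $\rho\cup\pi_t$.

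If $t<\tau$, call a tame test $j$ *undecided* if $e_j(\alpha)\le\Lambda_t$ for some $\alpha$ that is live at $\rho\cup\pi_t$. Bob builds $\mathcal L_t$ greedily. He adds an undecided test whenever its residual, minus every combination of the residuals already chosen, has more than $R_{t+1}$ entries exceeding $\eta_{t+1}$. He then asks Alice for her contribution to each listed form. When the greedy process stops, every undecided test is tame at stage $t+1$.

**Step 3: The protocol stays within its budget.** We bound four failure events, each for a fixed part and history.

*(a) Some $H_j^t$ has more than $h_t$ vertices.* The residual does not depend on the selectors. Each register is selected with probability $1/m$, independently across vertices. For one tame test, the probability is at most $(R_t/m)^{h_t}\le2^{-h_t}$.

*(b) Event (a) does not occur, but the procedure of Lemma 10 does not exist.* The bad terms depend only on the history, tables, selectors, and noise. Given these, $\rho$ is uniform, so the probability is at most $2^{-h_t}$.

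*(c) The greedy list reaches length $k=k_t$.* Fix everything except the noise. Also fix a candidate for $\pi_t$, of which there are at most $(Nr)^{4h_t}\le2^{k/5}$. Write the noise bits as $(1+\xi_i)/2$, with $\xi\in\{-1,1\}^M$ and $M=(m-1)D$.

Let $Q$ be the set of noise vectors for which no bad term is live at $\rho\cup\pi_t$. If Bob reaches the greedy step, then $\xi\in Q$. Let $j$ be undecided, with witness $\alpha$. Then $e_j(\alpha)$ is at most $\Lambda_t$ at $\xi$ and at least $-\Lambda_t$ throughout $Q$. Writing $\bar w_j$ for the restriction of $w_j^t$ to the noise coordinates, we get
$$\bar w_j^\top(\xi-\xi')\le4\Lambda_t\qquad\text{for all }\xi'\in Q.$$

Let $\mathcal G$ consist of the vectors $g_E=(4k\Lambda_t)^{-1}\sum_{j\in E}\bar w_j$ for $E\subseteq P$ with $|E|\le k$. Neither $Q$ nor $\mathcal G$ depends on the noise, and $\ln(2^k|\mathcal G|)\le kB$. The $2^k$ subsets of a greedy list of length $k$ give vectors that satisfy condition 1 of Lemma 9.

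Take two distinct subsets, and consider the last list element on which they differ. By the greedy rule, the difference of the two sums of residuals has more than $R_{t+1}$ entries exceeding $\eta_{t+1}$. Discard the $D$ selected bits, and the at most $kR_t$ coordinates at which some listed residual exceeds $\eta_t$. At least $m^{4/5}$ coordinates remain.

On each of them, both vectors lie in $[-1/4,1/4]$, where $\tanh'\ge1/2$, and they differ by at least $m^{-1/10}/(4kD)$. Therefore
$$\|\tanh g_E-\tanh g_{E'}\|_2^2\ge\frac{m^{3/5}}{64k^2D^2}\ge64k\sqrt{2mDkB},$$
because $k,B\le D$ and $m^{1/10}\ge D^{10}$. Thus $\xi$ is crowded. Summing over the candidates for $\pi_t$, event (c) has probability at most $2^{6-4k_t/5}$.

*(d) At stage $\tau$, at least $K$ vertices are stiff for the listed forms.* By Lemma 11, the probability is at most $2^{-K}$.

Sum these bounds over the stages, the at most $2^{3h_t/10}$ parts and histories, and, in (a), the at most $2^{h_t/10}$ tests. The total is less than $1/2$. Since all histories and all candidates for $\pi_t$ were counted, the conclusion holds for all of Alice's inputs at once.

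Each probe or request costs $O(B)$ bits. The protocol therefore uses $O(Bk_\tau)=O(K)\le\sqrt n$ bits.

**Step 4: Correctness.** If Bob completes all stages, let $\pi=\bigcup_t\pi_t$ and let $\mathcal L$ consist of all listed forms. For a test $j$, let $t<\tau$ be the first index such that $j$ is not tame at stage $t+1$. If there is none, let $t=\tau$. Put $H_j=H_j^t$. The size bounds follow from Step 3.

Consider pointers as in $(\star)$, and let $\alpha$ be their restriction to $H_j$. Then $\alpha$ is live at $\rho\cup\pi_t$, and (5) applies. If $t<\tau$, then $j$ was not undecided at stage $t$, so $e_j(\alpha)>\Lambda_t$ and $f_j>0$. If $t=\tau$, then $\alpha$ is not bad, so $f_j\ge-2\Lambda_\tau>-1$. Since $f_j$ is an integer, $f_j\ge0$. ∎

## 5. Proof of the Lower Bound

### 5.1 Pruned Parts

**Lemma 13 (Pruning exposes a mismatch).** *Suppose that Bob has a summary of a pruned part. Then he finds a mismatch with at most $3K$ further probes.*

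*Proof.* Bob probes every stiff active vertex, and every active vertex whose group meets $\pi$. Suppose that no mismatch is found. We construct a relaxed solution, contradicting that the part is pruned.

Let $\pi'\supseteq\pi$ be the set of all links found, and let $\mathcal A$ be the set of active vertices that $\pi'$ does not cover. Active vertices name active vertices, so $|\mathcal A|$ is odd and at least $n-6K$. Every vertex of $\mathcal A$ is flexible, and $\pi'$ covers none of its helpers.

For distinct $a,a'\in\mathcal A$, fix a pointer with which $a$ names $a'$, together with helper switches that cancel the resulting change in $\mathcal L$. Every map $p\colon\mathcal A\to\mathcal A$ without fixed points now defines an assignment $u(p)$. All of these assignments preserve the values of $\mathcal L$, and each bit of $u(p)$ depends on at most one value $p(a)$.

Call $p$ *consistent on* $H\subseteq\mathcal A$ if any two of the pairs $\{a,p(a)\}$ with $a\in H$ are equal or disjoint.

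Suppose that $p$ is consistent on $H_j\cap\mathcal A$. Take $\rho$, $\pi'$, and the helper links of $u(p)$. Add a link on each pair $\{a,p(a)\}$ with $a\in H_j\cap\mathcal A$, chosen to agree with $u(p)$ on $H_j$. The result is a state that contains the pointers of $H_j$. By $(\star)$, test $j$ holds at $u(p)$.

Similarly, a clause concerning vertices $a,a'$ holds at $u(p)$ whenever $p$ is consistent on $\{a,a'\}\cap\mathcal A$, because every vertex outside $\mathcal A$ lies in a link. Thus each local cut $f$ has a set $H$ of size at most $d(K+2)$ such that
$$f(u(p))\ge0\quad\text{whenever $p$ is consistent on $H$.} \tag{6}$$

Now replace each bit of the form $\psi(p(a))$ by the linear polynomial $\sum_{a'}\psi(a')X_{aa'}$, and leave constant bits unchanged. Write $\equiv$ for congruence modulo the polynomials (2). Under this substitution, $u_i^2-u_i\equiv0$.

A local cut is affine, so $f(u(p))=f_0+\sum_af_a(p(a))$. By shifting constants, we may assume that $\min f_a=0$ for $a\notin H$. Multiplying the remaining terms by $\prod_{a\in H}\sum_{a'}X_{aa'}\equiv1$ gives
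$$f\equiv\sum_{p|_H\text{ consistent}}\Big(f_0+\sum_{a\in H}f_a(p(a))\Big)\prod_{a\in H}X_{a\,p(a)}+\sum_{a\notin H}\sum_{a'}f_a(a')X_{aa'}.$$
Every coefficient here is nonnegative. For the first sum, extend $p|_H$ by minimizers of the other functions $f_a$ and apply (6).

Every monomial is congruent to its own square. A product of at most $d$ local cuts with a square is therefore congruent to a sum of squares. A product that contains a factor $\pm(u_i^2-u_i)$ is congruent to zero. These congruences only involve degrees $O(d^2K)=O(n^{3/5})$, which is less than $c_1|\mathcal A|$.

The substitution followed by the functional of Fact 8 thus satisfies (1). Since tests are themselves local cuts, it is a relaxed solution. ∎

### 5.2 Branching Steps

*Proof of Theorem 4.* Bob has $2^{\mu n_G}$ inputs. By Proposition 12 and a union bound, there are $\mu n_G+1$ embeddings such that, for each input of Bob, the conclusion of that proposition holds for at least one of them. Bob begins by announcing such an embedding.

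Fix the announced embedding. The inputs that produce a given transcript of a deterministic protocol form a rectangle. For each part $P$, and each transcript of its protocol that ends in a summary, create a *main node* labeled by that rectangle.

The players first run the protocol for $P_S$. This part has no tests, so they find a mismatch or reach a main node. From a main node of a part $P$, they continue as follows.

If $P$ is pruned, they find a mismatch by Lemma 13.

Otherwise $P$ is obtained by branching. The players evaluate the two branching tests with $O(B)$ bits and choose one that holds, say $j'$. They then run the protocol for the earlier part $P'\subseteq P\cup\{j'\}$. There are three outcomes.

1. If it finds a mismatch, they are done.
2. If it ends in a summary, they move to the corresponding main node of $P'$. Its rectangle contains the current one.
3. If it finds a violated test $j$, then $j\ne j'$, so $j\in P$. Bob probes the set $H_j$ from his summary of $P$. If every probe returned a link, the pointers on $H_j$ would be live at $\rho\cup\pi$, and $(\star)$ would imply that $j$ holds. Hence he finds a mismatch.

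Every mismatch identifies a failing node of $G$. The graph is acyclic because each move leads to an earlier part. For each embedding, there are at most $S\,2^{\sqrt n}$ main nodes, and each is followed by a protocol tree of depth $O(\sqrt n)$.

Since $S\le2^B\le2^{\sqrt n}$, we have built a rectangle-dag of size $2^{O(\sqrt n)}$ for the two-party Tseitin problem. This contradicts Fact 7.

Hence (3) is false, that is, $B^{\tau(2\tau+3)}>n^{1/5}$. We have $\tau(2\tau+3)=O(L^2)$ and $\nu=n^{O(1)}$. Also $B\le80\log(S\nu^L)\le\log^2(S\nu^L)$. It follows that $\log(S\nu^L)\ge\nu^{\kappa/L^2}$ for an absolute constant $\kappa>0$. Decreasing $\kappa$ so that $\nu^\kappa\le n^{1/5}$ completes the proof. ∎

## 6. Conclusions

We have shown that the limits of branched LP and SDP certification are not only a matter of choosing splits well. There are one-hidden-layer networks with small weights and a constant margin on which no subexponential combination of general splits, multi-neuron cuts, polynomial-level Lasserre relaxations, and learned conflicts improves the unbranched LP bound.

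The result concerns constructed networks, and we have not optimized the exponent $\kappa$. It requires the splitting hyperplanes to have small integer coefficients. Our proof does not cover splits with exponentially large coefficients, nonlinear splits, or new auxiliary variables.

## Appendix A. Proof of Lemma 10

We use Razborov's encoding method, as presented by Beame (1994) and Thapen (2022).

Start from $\rho_0=\rho$. In round $i$, let $\alpha_i$ be the first listed term that is live at $\rho_{i-1}$, and stop if there is none. Choose, by a fixed rule, a minimal set of links $\sigma_i$ such that $\rho_{i-1}\cup\sigma_i$ is a state containing $\alpha_i$. Stop if $\sigma_i$ is empty. Otherwise probe all endpoints of $\sigma_i$, and stop if a mismatch appears. If none does, let $\pi_i$ be the links found and put $\rho_i=\rho_{i-1}\cup\pi_i$.

If $\sum_i|\sigma_i|<h$ on every run, this procedure has the required properties. Otherwise take a run that reaches this sum, and cut it at the first round $f$ for which $\ell=\sum_{i\le f}|\sigma_i|\ge h$. Since $\pi_i$ covers the endpoints of $\sigma_i$ for $i<f$, each set
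$$\rho_i^*=\rho_{i-1}\cup\sigma_i\cup\dots\cup\sigma_f$$
is a state. We recover $\rho$ from $\rho_1^*$ and a short advice string.

Given $\rho_i^*$, the term $\alpha_i$ is the first listed term that it contains, because earlier terms are not live at $\rho_{i-1}$. By minimality, each link of $\sigma_i$ covers a vertex of $\alpha_i$. The advice specifies that vertex, and whether the link is the last of its round. This takes at most $2h$ choices per link.

Remove $\sigma_i$. The remaining state misses at most $n'$ vertices, and these include all endpoints of $\pi_i$. For each endpoint of $\sigma_i$, the advice specifies its link in $\pi_i$, with at most $n'r^2$ choices. This gives $\rho_{i+1}^*$. After the last round, removing all the $\sigma_i$ from $\rho_1^*$ gives $\rho$. There are at most $(2h(n')^2r^4)^\ell$ advice strings.

The number of states that miss exactly $k$ vertices is $Z_k=\binom Nk(N-k-1)!!\,r^{N-k}$. For odd $k$ with $3\le k\le n'$,
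$$\frac{Z_{k-2}}{Z_k}=\frac{k(k-1)r^2}{N-k+2}\le\frac{(n')^2r^2}{N-n'}.$$
The state $\rho_1^*$ misses $n'-2\ell$ vertices. The failure probability is therefore at most
$$\sum_{\ell\ge h}\Big(\frac{2h(n')^4r^6}{N-n'}\Big)^\ell\le\sum_{\ell\ge h}4^{-\ell}\le2^{-h}. \qquad ∎$$

## References

- B. G. Anderson, Z. Ma, J. Li, and S. Sojoudi. Towards optimal branching of linear and semidefinite relaxations for neural network robustness certification. *JMLR*, 26, 2025. arXiv:2101.09306.
- A. Atserias, M. Müller, and S. Oliva. Lower bounds for DNF-refutations of a relativized weak pigeonhole principle. *J. Symbolic Logic*, 80, 2015.
- P. Beame. A switching lemma primer. Technical report, University of Washington, 1994.
- P. Beame, R. Impagliazzo, J. Krajíček, T. Pitassi, P. Pudlák, and A. Woods. Exponential lower bounds for the pigeonhole principle. *STOC*, 1992.
- P. Beame et al. Stabbing planes. *ITCS*, 2018.
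- E. Ben-Sasson and A. Wigderson. Short proofs are narrow: resolution made simple. *J. ACM*, 48, 2001.
- R. Bunel et al. Branch and bound for piecewise linear neural network verification. *JMLR*, 21, 2020.
- S. Buss, D. Grigoriev, R. Impagliazzo, and T. Pitassi. Linear gaps between degrees for the polynomial calculus modulo distinct primes. *JCSS*, 62, 2001.
- T. Chen, J.-B. Lasserre, V. Magron, and E. Pauwels. Semialgebraic optimization for Lipschitz constants of ReLU networks. *NeurIPS*, 2020.
- S. Dantchev and S. Riis. On relativisation and complexity gap for resolution-based proof systems. *CSL*, 2003.
- A. De Palma et al. Improved branch and bound for neural network verification via Lagrangian decomposition. arXiv:2104.06718, 2021.
- R. Ehlers. Formal verification of piece-wise linear feed-forward neural networks. *ATVA*, 2017.
- *Eliminating rounding and tropical resolution: Min-plus PCR, Res(LP), and Res(CP) are polynomially equivalent.* arXiv:2612.38111, 2026.
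- R. Elsaleh, L. Davis, H. Wu, and G. Katz. Incremental neural network verification via learned conflicts. arXiv:2603.12232, 2026.
- N. Fleming et al. On the power and limitations of branch and cut. *CCC*, 2021.
- A. Garg, M. Göös, P. Kamath, and D. Sokolov. Monotone circuit lower bounds from resolution. *Theory of Computing*, 16, 2020.
- M. Gläser and M. E. Pfetsch. Sub-exponential lower bounds for branch-and-bound with general disjunctions via interpolation. arXiv:2308.04320, 2023.
- D. Grigoriev. Linear lower bound on degrees of Positivstellensatz calculus proofs for the parity. *Theoretical Computer Science*, 259, 2001.
- D. M. Kane. The average sensitivity of an intersection of half spaces. *STOC*, 2014.
- G. Katz et al. Reluplex: An efficient SMT solver for verifying deep neural networks. *CAV*, 2017.
- J. Krajíček. Discretely ordered modules as a first-order extension of the cutting planes proof system. *J. Symbolic Logic*, 63, 1998.
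- Y. Mao, Y. Zhang, and M. Vechev. Expressiveness of multi-neuron convex relaxations in neural network certification. *ICLR*, 2026.
- R. O'Donnell, R. A. Servedio, and L.-Y. Tan. Fooling polytopes. *STOC*, 2019.
- P. Pudlák. Lower bounds for resolution and cutting plane proofs and monotone computations. *J. Symbolic Logic*, 62, 1997.
- A. Raghunathan, J. Steinhardt, and P. Liang. Semidefinite relaxations for certifying robustness to adversarial examples. *NeurIPS*, 2018.
- H. Salman et al. A convex relaxation barrier to tight robustness verification of neural networks. *NeurIPS*, 2019.
- K. Sheshadri. Exponential lower bounds for DAG-like Lovász–Schrijver proofs with squares. arXiv:2607.23471, 2026.
- G. Singh, R. Ganvir, M. Püschel, and M. Vechev. Beyond the single neuron convex barrier for neural network certification. *NeurIPS*, 2019.
- C. Szegedy et al. Intriguing properties of neural networks. *ICLR*, 2014.
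- N. Thapen. Notes on switching lemmas. arXiv:2202.05651, 2022.
- E. Wong and J. Z. Kolter. Provable defenses against adversarial examples via the convex outer adversarial polytope. *ICML*, 2018.
- D. Zhou, C. Brix, G. A. Hanasusanto, and H. Zhang. Scalable neural network verification with branch-and-bound inferred cutting planes. *NeurIPS*, 2024.
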